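\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A sharp horizon for product beliefs in Stackelberg mean field
games with many additively coupled leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Vasal's master equation for Stackelberg mean field games with $K$ leaders keeps one belief per leader and treats the leaders as conditionally independent. The public mean field, however, is a signal about all of them at once. We determine how long such product beliefs keep predicting the leaders' aggregate behavior. We assume finite type and action sets, types that evolve separately, and followers who feel the types through a sum of bounded integer vectors of dimension $r$. Over $T\sim\tau K/\ln K$ periods, and under arbitrary policies, the relative entropy error of the forecast is at most $r\tau/2+o(1)$ with high probability. Over this class of models the constant is optimal for every $\tau>0$, even if any other public forecast is allowed. In particular, for each $\epsilon>0$ there is a fixed model in which, with high probability, all leaders act on one perfectly secret bit after $(2+\epsilon)K/(r\log_2K)$ periods, and no model allows this with $2-\epsilon$. The horizon has the same order when types are independent fair coins. For that model we give a game in which the leaders' best equilibrium payoff under ex ante commitment tends to $1$ when $T\ln K/K\to\infty$, while every profile that the master equation can produce earns at most $1/K$.
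\end{abstract}

\section{Introduction}

Firms that serve a large market usually keep their costs and inventories private. The state of the market responds to all of these and is public. If the firms are numerous and their shocks are independent, one expects their aggregate behavior to be predictable. We ask how long this stays true.

Mean field games \cite{HMC,LL} replace a large population by its distribution. The common information approach \cite{NMT,VSA} replaces the public history by a belief about private states. Vasal and Berry \cite{VB} combined the two for one Stackelberg leader, and Vasal \cite{V} extended their master equation to several. The extension rests on the conditional independence of the leaders' types given the public history \cite[Claim~1]{V}. Its state therefore holds $K$ marginal beliefs in place of a joint belief of exponential dimension. For infinitely many leaders, these beliefs are replaced by a predictable distribution of types \cite[Sec.~V]{V}.

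Exact independence fails in general, because the followers' transitions depend on the leaders' types and their distribution is observed. The natural repair is an approximate statement for large $K$. In this paper we prove such a statement and show that its range cannot be extended. We work with additive coupling, defined in Section~\ref{sec:model}, which covers every follower kernel that sees the types through their empirical distribution. With $r$ denoting the dimension of the coupling, the results are as follows.

\begin{enumerate}
\item Under arbitrary policies, product beliefs predict the empirical distribution of types and actions throughout any horizon $T=o(K/\ln K)$. When $T\sim\tau K/\ln K$, their relative entropy error is at most $r\tau/2+o(1)$ with high probability (Theorem~\ref{thm:upper}).
\item Fixed finite models come arbitrarily close to this bound, against every public forecast (Theorem~\ref{thm:lower}). Optimized over models, the time after which all leaders can act on one secret bit is asymptotically $2K/(r\log_2K)$ (Corollary~\ref{cor}).
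\item The order $K/\ln K$ needs no specially designed dynamics. With independent fair coins as types, we give a game whose best ex ante equilibrium payoff tends to $0$ if and only if $T\ln K/K\to0$, and tends to $1$ if $T\ln K/K\to\infty$. Every profile that the recursion of \cite{V} can output earns at most $1/K$ (Theorem~\ref{thm:coin}). In the discounted version with sufficiently patient leaders, the best payoff has exact order $(\ln K)/K$ (Theorem~\ref{thm:disc}).
\end{enumerate}

The first result concerns beliefs and the forward evolution. It does not assert that the backward recursion of \cite{V} yields equilibria.

It is known that signals can let a team correlate in secret. Gossner and Tomala \cite{GT} characterize the long-run value of doing so in a class of repeated games. Gossner and H\"orner \cite{GH} study the signal structures under which it does not affect the minmax payoff. Both fix the number of players. Sugaya and Wolitzky \cite{SW} use information per capita to limit cooperation in large repeated games, where the issue is the provision of incentives.

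The closest quantitative work is on secret key agreement. For our coin model, with $K$ fixed and $T\to\infty$, the capacity theorem of Csisz\'ar and Narayan \cite{CN} gives a key rate of about $(\log_2K)/(2K)$ bits per period. This suggests our time scale. It does not say when the first bit becomes available, since the block length is taken large after $K$ is fixed. Our constructions finish in fewer periods than there are players. To our knowledge, this horizon and its matching constants are new.

Several tools are borrowed. Comparison with a conditionally independent law is the converse method of Tyagi and Watanabe \cite{TW}. The fact that public messages cannot increase total correlation underlies the converse in \cite{CN}. Bounding variances by mutual information is familiar from correlation rounding \cite{RT}. Obtaining keys from anonymous public signals goes back to \cite{AS}; see also \cite{IKOS}. Reading many numbers from few sums is the coin weighing problem of Erd\H{o}s and R\'enyi \cite{ER} and Lindstr\"om \cite{Li}.

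Section~\ref{sec:model} gives the model, and Section~\ref{sec:prelim} defines the forecast and the game. Section~\ref{sec:main} states the main results. Sections~\ref{sec:coin} and~\ref{sec:inf} treat fair coins and the infinite horizon, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Notation}
Superscripts index players and subscripts index time. We write $a_t=(a_t^1,\dots,a_t^K)$, $a_{1:t}=(a_1,\dots,a_t)$ and $[n]=\{1,\dots,n\}$. Entropy $H$, mutual information $I$ and relative entropy $D$ are in nats. We use their standard properties \cite{CT}, including Pinsker's inequality $\|\nu-p\|_1^2\le2D(\nu\|p)$.

\section{Model}\label{sec:model}

There are $K$ leaders and a continuum of minor followers. Leader $i$ has a private type $x_t^i\in\cX$ and takes a public action $a_t^i\in\cA$, where $\cX$ and $\cA$ are finite. The mean field $z_t$ is the distribution of the followers' types, and $z_1$ is given. The public history is $c_t=(z_{1:t},a_{1:t-1})$.

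The private history $h_t^i$ consists of $x_{1:t}^i$ and a private random seed with finitely many values. Seeds only simplify the description of policies; by Kuhn's theorem \cite{Ku} they can be removed without changing the law of play. The initial histories $h_1^i$ are independent. With all draws made independently,
\begin{equation}
A_t^i\sim\sigma_t^i(\cdot\,|\,c_t,h_t^i),\qquad
X_{t+1}^i\sim Q_t^i(\cdot\,|\,z_t,x_t^i,a_t).
\end{equation}
We call $\sigma$ a \emph{current-type profile} if each $\sigma_t^i$ depends only on $(c_t,x_t^i)$. Every profile produced by the recursion of \cite{V} is of this kind.

The coupling is \emph{additive of dimension $r$}. This means that there is a function $w:\cX\times\cA\to\{0,\dots,W\}^r$ such that the followers' kernel $Q_t^f(\cdot\,|\,z_t,x_t^f,a_t^f,a_t,S_t)$ depends on the leaders' types only through
\begin{equation}
S_t=\sum_{i=1}^Kw(X_t^i,A_t^i).
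\end{equation}
Dependence on the empirical distribution of types is the case $W=1$, $r=|\cX|-1$. Throughout, $\cX,\cA,r,W$ stay fixed as $K$ grows.

The followers' idiosyncratic noise averages out. Hence, for each follower policy, there are deterministic maps $\Phi_t$ with
\begin{equation}\label{eq:z}
z_{t+1}=\Phi_t(a_{1:t},S_{1:t}).
\end{equation}
We call the model \emph{linear} if the follower types are $0,\dots,r$ and a follower moves to type $j\in[r]$ with probability $S_{t,j}/(rWK)$, whatever her type and action. In a linear model, observing $z_{t+1}$ is the same as observing $S_t$.

\textbf{Remark:} In \cite{V}, $z_t$ is defined as the actual distribution of the followers, but it is updated by averaging $Q^f$ over the leaders' types and actions. The averaged update carries no information about types. All followers are moved by the same realized types, so the definition leads to \eqref{eq:z}. We follow the definition.

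\textbf{Remark:} Some restriction on the coupling is necessary. If the types are constant fair bits and $z_2(1)=\sum_i2^{-i}(x^i\oplus x^1)$, then after one period every leader knows $x^1$ and the public does not.

\section{Preliminaries}\label{sec:prelim}

\subsection{Product beliefs}
Let $\pi_1^i$ be the law of $h_1^i$. Update it by Bayes' rule, using only the action of leader $i$ as evidence:
\begin{equation}\label{eq:pi}
\pi_{t+1}^i(h_t^i,x_{t+1}^i)\ \propto\
\pi_t^i(h_t^i)\,\sigma_t^i(a_t^i|c_t,h_t^i)\,Q_t^i(x_{t+1}^i|z_t,x_t^i,a_t).
\end{equation}
For a current-type profile, the marginal on the current type follows the update of \cite[Lemma~1]{V}. The empirical distribution of the leaders and its forecast are
\begin{equation}
\nu_t(x,a)=\frac1K\sum_i1\{X_t^i=x,A_t^i=a\},\qquad
p_t(x,a)=\frac1K\sum_i\sum_{h_t^i:\,x_t^i=x}\pi_t^i(h_t^i)\sigma_t^i(a|c_t,h_t^i).
\end{equation}
Their marginals on actions are denoted $\bar\nu_t$ and $\bar p_t$. The forecast is a function of $c_t$.

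\subsection{The surprise game}
The following game attaches a payoff to forecast errors. Take a linear model and a score $\chi:\cA\to[-1,1]$, and let $M_t=\frac1K\sum_i\chi(A_t^i)$. Each follower chooses $a_t^f\in\{-1,1\}$, and $G_t$ denotes the followers' mean action. The rewards of a follower and of every leader are
\begin{equation}\label{eq:rew}
R_t^f=a_t^f(M_t-G_t),\qquad R_t^l=(M_t-G_t)^2 .
\end{equation}
Thus followers buy or sell an asset worth $M_t$ at price $G_t$, and leaders gain from mispricing. Until Section~\ref{sec:inf}, rewards are paid only in period $T$. In \cite{V}, rewards see the population only through its types. Our game takes that form if we add a period $T+1$ in which each player's type is her last action.

\begin{definition}
An \emph{ex ante equilibrium} consists of policies to which the leaders commit before play, and a mean field equilibrium of the followers given those policies, such that no leader gains by committing to another policy when the followers respond to it in equilibrium.
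\end{definition}

The definition in \cite{V} also asks for a leader's commitment to be optimal after each private history. We do not impose this.

\begin{lemma}\label{lem:game}
For every leader profile, a follower equilibrium exists, and in each one $G_t=\E[M_t|c_t]$ almost surely in every paid period. The leaders' expected reward in that period is $\E\Var(M_t|c_t)$, and
\begin{equation}\label{eq:pinsker}
\E\Var(M_t|c_t)\le\E\min\{4,\,2D(\bar\nu_t\|\bar p_t)\}.
\end{equation}
If the leaders' actions are independent given $c_t$, the expected reward is at most $1/K$.
\end{lemma}
\begin{IEEEproof}
A follower's types are independent samples from $z_1,\dots,z_t$. They tell her nothing about the leaders beyond $c_t$, and $G_t$ is a function of $c_t$. Her action affects no state, so she maximizes $a_t^f(\E[M_t|c_t]-G_t)$. If $G_t<\E[M_t|c_t]$, all followers play $1$, so $G_t=1$, which is impossible. The opposite inequality is excluded in the same way. At equality the followers are indifferent, so mixing with this mean is an equilibrium.

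The conditional variance is at most the mean squared error of the predictor $\sum_a\bar p_t(a)\chi(a)$. Pinsker's inequality then gives \eqref{eq:pinsker}. The last claim follows by adding variances.
\end{IEEEproof}

Let $V(K,T)=\max_\sigma\E\Var(M_T|c_T)\in[0,1]$. The maximum exists because seedless policies form a compact set on which the objective is continuous. The leaders have a common reward, so any maximizer is an ex ante equilibrium. Thus $V(K,T)$ is their best equilibrium payoff.

\section{The horizon of product beliefs}\label{sec:main}

We first bound the forecast error. No equilibrium condition is needed.

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $|\cX|,|\cA|,r,W$, such that the following hold for every model of Section~\ref{sec:model}, all $K\ge16$ and $T\ge1$, and all policies.
\begin{enumerate}
\item[(a)] The cumulative error on actions satisfies
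\[
\E\sum_{t=1}^TD(\bar\nu_t\|\bar p_t)\le C\,\frac{T\ln K}{K}.
\]
\item[(b)] With probability at least $1-C/\sqrt{\ln K}$,
\[
\max_{t\le T}D(\nu_t\|p_t)\le\frac r2\,\frac{T\ln K}{K}+C\,\frac{T\ln\ln K+\ln K}{K}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We compare the system with one in which $S_t$ is drawn without looking at the types. There the product beliefs are exact. The comparison costs about $r\ln K$ nats per period, which gives (a). For (b) we show that, even under adaptive policies, $S_t$ is on average within $O(\sqrt{K\ln K})$ of its conditional mean. This halves the cost. The full proof is in Appendix~\ref{app:upper}.
\end{IEEEproof}

The next theorem shows that the leaders can use almost all of this allowance.

\begin{theorem}\label{thm:lower}
Fix $r\ge1$, $m\ge2$ and $\epsilon>0$. There is a linear model of dimension $r$ with identical leaders, whose actions include the elements of $\Z_m$ and an idle action $\circ$, with the following property. Let $K\ge n$ and
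\[
T\ge(2+\epsilon)\frac{n\ln m}{r\ln n}.
\]
Then there are a current-type profile and an event determined by $c_T$ on which, in period $T$,
\begin{enumerate}
\item[(i)] leaders $1,\dots,n$ all play the same element of $\Z_m$, and the others play $\circ$;
\item[(ii)] this element is exactly uniform given $c_T$.
\end{enumerate}
The probability of the event tends to $1$ as $n\to\infty$, uniformly in $K$ and $T$.
\end{theorem}
\begin{IEEEproof}
The leaders form groups of constant size. In each group one leader hides the random digits of the others under a slightly longer random number. The masked sums of all groups are published through the mean field by a weighing design. The digits then serve as one-time pads that link the members' secrets, and the process is repeated until a single secret remains. The full proof is in Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{corollary}\label{cor}
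Fix $r$, and let $K\to\infty$ with $T\ln K/K\to\tau\in[0,\infty)$.
\begin{enumerate}
\item[(a)] In every model and under all policies, $\max_{t\le T}D(\nu_t\|p_t)\le r\tau/2+o(1)$ with probability tending to $1$.
\item[(b)] For every $0<\theta<r\tau/2$ there are a linear model and policies under which every forecast $p$ based on $c_T$ has $D(\bar\nu_T\|p)\ge\theta$ with probability bounded away from $0$.
\item[(c)] In every linear model and for every score, $\limsup V(K,T)\le r\tau$. Moreover, $\limsup V(K,T)<1$ if $\tau<(2\ln2)/r$.
\item[(d)] If $\tau>(2\ln2)/r$, there are a linear model and a score for which $V(K,T)\to1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\textbf{Remark:} If all leaders play $a$ in period $t$, then $D(\nu_t\|p_t)\ge D(\bar\nu_t\|\bar p_t)=-\ln\bar p_t(a)$. So, with high probability, every unanimous action taken in the first $(2-\epsilon)K/(r\log_2K)$ periods was given probability above $1/2$ by the product forecast. After $(2+\epsilon)K/(r\log_2K)$ periods, Theorem~\ref{thm:lower} produces a unanimous action that is a fair coin to every outside observer.

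\section{Special case 1: When the types are fair coins}\label{sec:coin}

The model of Theorem~\ref{thm:lower} is designed to attain the constant. We now consider the \emph{coin model}. This is the linear model with $\cX=\cA=\{0,1\}$, $r=W=1$ and $w(x,a)=x$, in which every type is a fresh fair bit in every period. The mean field $z_{t+1}(1)$ is the fraction of leaders who had type $1$ in period $t$. We use the score $\chi(a)=(-1)^a$. Actions affect no transition, and the product belief on current types is exactly correct.

\begin{theorem}\label{thm:coin}
In the coin model, every current-type profile earns at most $1/K$. On the other hand, for each $\epsilon>0$ there are $\kappa$ and $n_0$ such that
\begin{equation}\label{eq:coin}
V(K,T)\ge(1-\epsilon)(n/K)^2
\qquad\text{whenever }K\ge n\ge n_0\text{ and }T\ge\kappa n/\ln n .
\end{equation}
Consequently, as $K\to\infty$, $V(K,T)\to0$ if and only if $T\ln K/K\to0$, and $V(K,T)\to1$ if $T\ln K/K\to\infty$.
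\end{theorem}
\begin{IEEEproof}
The current types are independent given $c_T$, so Lemma~\ref{lem:game} gives the first claim. Inequality \eqref{eq:coin} is proved in Appendix~\ref{app:coin}.

If $T\ln K/K\to0$, then $V\to0$ by \eqref{eq:pinsker} and Theorem~\ref{thm:upper}(a). If $T\ln K/K\ge\tau>0$ along a subsequence, apply \eqref{eq:coin} with $\epsilon=1/2$ and $n=\lfloor K\min\{1,\tau/(2\kappa)\}\rfloor$ to see that $V\not\to0$. If $T\ln K/K\to\infty$, take $n=K$ and let $\epsilon\to0$.
\end{IEEEproof}

Thus, when $z_t$ is the actual population state, the reduction to current-type policies in \cite[Lemma~2]{V} can lose asymptotically the whole payoff.

\section{Special case 2: Infinite horizon}\label{sec:inf}

Now pay the rewards \eqref{eq:rew} in every period, with discount factor $\delta\in(0,1)$. By Lemma~\ref{lem:game} and compactness in the product topology, the best ex ante equilibrium payoff is
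\[
V_\delta(K)=\max_\sigma\ (1-\delta)\sum_{t\ge1}\delta^{t-1}\E\Var(M_t|c_t).
\]

\begin{theorem}\label{thm:disc}
In the coin model there are constants $0<c_1<c_2$ such that, for all large $K$,
\[
V_\delta(K)\le c_2\frac{\ln K}{K}\quad\text{for every }\delta,
\qquad
V_\delta(K)\ge c_1\frac{\ln K}{K}\quad\text{if }1-\delta\le\frac{\ln K}{K}.
\]
Every current-type profile earns at most $1/K$.
\end{theorem}
\begin{IEEEproof}
Let $b_t=\E\Var(M_t|c_t)$. By \eqref{eq:pinsker} and Theorem~\ref{thm:upper}(a), $\sum_{t\le T}b_t\le2CT\ln K/K$ for all $T$. Hence
\[
(1-\delta)\sum_t\delta^{t-1}b_t=(1-\delta)^2\sum_T\delta^{T-1}\sum_{t\le T}b_t\le2C\frac{\ln K}{K}.
\]
For the lower bound, take $\epsilon=1/2$ and $n=K$ in \eqref{eq:coin}, and let $T_0=\lceil\kappa K/\ln K\rceil$. Repeat an optimal $T_0$-period profile, each time ignoring the past. The cycles are independent, so $b_{jT_0}\ge1/2$ for all $j\ge1$. The payoff is therefore at least
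\[
\frac{(1-\delta)\delta^{T_0-1}}{2(1-\delta^{T_0})}\ge\frac{\delta^{T_0-1}}{2T_0}\ge\frac{e^{-2\kappa}}{2T_0}
\]
for large $K$. The last claim follows from Lemma~\ref{lem:game}, as in Theorem~\ref{thm:coin}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

Under additive coupling, the product beliefs of the master equation predict the aggregate behavior of $K$ leaders for $o(K/\ln K)$ periods. At horizons of order $K/\ln K$, the leaders can use the public mean field to create aggregate uncertainty that no public forecast removes. We found the largest possible size of this uncertainty in relative entropy. The model that comes within $\epsilon$ of the constant depends on $\epsilon$, and we do not know whether one model attains it. We also leave open the limit of $V(K,T)$ in the coin model when $T\sim\tau K/\ln K$.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

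Let $U_t=(A_{1:t-1},S_{1:t-1})$ and $U_t^+=(U_t,A_t)$. By \eqref{eq:z}, $c_t$ is a function of $U_t$. Let $q_t(\cdot\,|\,U_t^+)$ be any strictly positive probability vectors on $\{0,\dots,WK\}^r$. Write $\tilde\p$ for the law of the system in which $S_t$ is drawn from $q_t$ and all other rules, including \eqref{eq:z}, are unchanged. Put
\[
\Lambda=-\sum_{t=1}^T\ln q_t(S_t|U_t^+).
\]

\begin{lemma}\label{lem:change}
Under $\tilde\p$ and given $U_t$, the pairs $(X_t^i,A_t^i)$ are independent and their average law is $p_t$. For every nonnegative function $F$ of the trajectory up to time $T$, we have $\E[Fe^{-\Lambda}]\le\tilde\E[F]$.
\end{lemma}
\begin{IEEEproof}
The $\tilde\p$-probability of $(h_t,a_{1:t-1},s_{1:t-1})$ is
\[
\prod_{k<t}q_k(s_k|a_{1:k},s_{1:k-1})\
\prod_{i=1}^K\Big[\pi_1^i(h_1^i)\prod_{k<t}\sigma_k^i(a_k^i|c_k,h_k^i)\,Q_k^i(x_{k+1}^i|z_k,x_k^i,a_k)\Big].
\]
For fixed $U_t$ the first product is constant, and the $i$th bracket is proportional to $\pi_t^i(h_t^i)$ by \eqref{eq:pi}. This proves the first claim. Under $\p$, each factor $q_k$ is replaced by $1\{s_k=\sum_iw(x_k^i,a_k^i)\}$. Thus $\tilde\p=e^{-\Lambda}\p$ on every full trajectory of positive $\p$-probability, which proves the second claim.
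\end{IEEEproof}

In particular, the normalization in \eqref{eq:pi} is almost surely positive. The next lemma is the usual method of types bound, written for variables that need not be identically distributed.

\begin{lemma}\label{lem:types}
Let $Y^1,\dots,Y^K$ be independent with values in a finite set $\mathcal Y$. Let $p$ be their average law and $\nu$ their empirical law. Then $\E e^{KD(\nu\|p)}\le(K+1)^{|\mathcal Y|}$.
\end{lemma}
\begin{IEEEproof}
Fix a possible value $\mu$ of $\nu$, and let $g=\mu/p$ on the support of $p$. On $\{\nu=\mu\}$ we have $\prod_ig(Y^i)=e^{KD(\mu\|p)}$. By independence and the inequality of arithmetic and geometric means,
\[
\p(\nu=\mu)e^{KD(\mu\|p)}\le\prod_i\E g(Y^i)\le\Big(\sum_yp(y)g(y)\Big)^K=1 .
\]
There are at most $(K+1)^{|\mathcal Y|}$ values of $\mu$.
\end{IEEEproof}

\begin{lemma}\label{lem:var}
Under $\p$, for each coordinate $j\in[r]$,
\[
\sum_{t=1}^T\E\Var(S_{t,j}|U_t^+)\le\tfrac12W^2K\,rT\ln(WK+1).
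\]
\end{lemma}
\begin{IEEEproof}
Collect all the randomness of leader $i$ in one variable $\omega^i$. It consists of $h_1^i$ and one outcome, drawn in advance, for each of the finitely many arguments of $\sigma_t^i$ and $Q_t^i$ that can occur up to time $T$. The $\omega^i$ are independent, and $(X_t^i,A_t^i)$ is a function of $(\omega^i,U_t)$.

For a random variable $U$, define the total correlation
\[
\Delta(U)=\sum_iH(\omega^i|U)-H(\omega|U)\ge0 .
\]
If $Y$ is a function of $(\omega,U)$, then
\[
\Delta(U,Y)-\Delta(U)=H(Y|U)-\sum_iI(\omega^i;Y|U).
\]
For $U=U_t$ and $Y=A_t$ this increment is at most $0$, because $I(\omega^i;A_t|U_t)\ge H(A_t^i|U_t)$ and entropy is subadditive. Apply the identity also to $U=U_t^+$ and $Y=S_t$, and sum over $t$. Since $\Delta(U_1)=0\le\Delta(U_{T+1})$, we obtain
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\sum_iI(\omega^i;S_t|U_t^+)\le\sum_{t=1}^TH(S_t|U_t^+)\le rT\ln(WK+1).
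\end{equation}
Let $w^i=w_j(X_t^i,A_t^i)\in[0,W]$. Then
\[
S_{t,j}-\E[S_{t,j}|U_t^+]=\sum_i\big(\E[w^i|U_t^+,S_t]-\E[w^i|U_t^+]\big).
\]
By Pinsker's inequality, the $i$th term has second moment at most $\frac12W^2I(\omega^i;S_t|U_t^+)$. The Cauchy--Schwarz inequality gives
\[
\E\Var(S_{t,j}|U_t^+)\le\tfrac12W^2K\sum_iI(\omega^i;S_t|U_t^+).
\]
Now sum over $t$ and use \eqref{eq:budget}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
\emph{Part (a).} The terms $D(\bar\nu_k\|\bar p_k)$ with $k<t$ are functions of $U_t$. Conditioning successively and using Lemmas~\ref{lem:change} and~\ref{lem:types},
\[
\tilde\E\exp\Big(K\sum_{t\le T}D(\bar\nu_t\|\bar p_t)\Big)\le(K+1)^{|\cA|T}.
\]
Take $q_t$ uniform, so that $\Lambda=rT\ln(WK+1)$. Lemma~\ref{lem:change} and Jensen's inequality give
\[
K\,\E\sum_{t\le T}D(\bar\nu_t\|\bar p_t)\le rT\ln(WK+1)+|\cA|T\ln(K+1).
\]

\emph{Part (b).} Let $\mu_t=\E[S_t|U_t^+]$, computed under $\p$ and set to $0$ on $\p$-null histories. Put $\lambda=\sqrt K\ln K$ and choose
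\[
q_t(s|U_t^+)\propto\exp(-\|s-\mu_t\|_1/\lambda).
\]
The normalizing sum is at most $\big(2/(1-e^{-1/\lambda})\big)^r\le(4\lambda)^r$. Therefore
\[
\Lambda\le rT\ln(4\lambda)+\frac1\lambda\sum_{t\le T}\|S_t-\mu_t\|_1 .
\]
By Lemma~\ref{lem:var} and Cauchy--Schwarz, the last term has expectation at most
\[
\frac{rTW}{\lambda}\sqrt{\tfrac12rK\ln(WK+1)}=O\big(T/\sqrt{\ln K}\big).
\]
By Markov's inequality, it exceeds $T$ with probability $O(1/\sqrt{\ln K})$.

Let $D^*=\max_{t\le T}D(\nu_t\|p_t)$. Lemmas~\ref{lem:change} and~\ref{lem:types} give
\[
\E e^{KD^*-\Lambda}\le\sum_{t\le T}\tilde\E e^{KD(\nu_t\|p_t)}\le T(K+1)^{|\cX||\cA|}.
\]
Apply Markov's inequality once more. Outside an event of total probability $O(1/\sqrt{\ln K})$,
\[
KD^*\le rT\ln(4\sqrt K\ln K)+T+\ln T+(|\cX||\cA|+1)\ln(K+1).
\]
Since $\ln\ln K\ge1$ for $K\ge16$, this is the stated bound.
\end{IEEEproof}

\section{A counting lemma}\label{app:count}

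We use Erd\H{o}s's form of the Littlewood--Offord inequality \cite{Er}. If $v_1,\dots,v_d$ are nonzero reals and $b_1,\dots,b_d$ are independent fair bits, then
\begin{equation}\label{eq:LO}
\p\Big(\sum_ib_iv_i=0\Big)\le2^{-d}\binom d{\lfloor d/2\rfloor}\le\rho_d,
\qquad\rho_d:=\min\{1/2,\,d^{-1/2}\}.
\end{equation}
The following estimate is the first moment computation of \cite{ER} for a general alphabet.

\begin{lemma}\label{lem:count}
Fix $N\ge2$, $\beta\in(0,1]$ and $\kappa>2(\ln2+\beta\ln N)$. There is $c>0$ such that, for large $n$ and all $k\ge\kappa n/\ln n$,
\[
\sum_{1\le d\le\beta n}\binom ndN^d\rho_d^{\,k}\le e^{-cn/\ln n}.
\]
\end{lemma}
\begin{IEEEproof}
Each term with $d\le n/\ln^3n$ is at most
\[
(nN)^d2^{-k}\le\exp\big(O(n/\ln^2n)-(\kappa\ln2)\,n/\ln n\big).
\]
The remaining terms add up to at most
\[
2^nN^{\beta n}(n/\ln^3n)^{-k/2}\le\exp\big(n(\ln2+\beta\ln N-\kappa/2+o(1))\big),
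\]
which is exponentially small in $n$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Choose an integer $B\ge4$, put $R=Bm^B$, and choose $\kappa$ with
\begin{equation}\label{eq:B}
2\ln(8R)<\kappa<(2+\epsilon)(B-2)\ln m .
\end{equation}
This is possible for large $B$, since $\ln(8R)=B\ln m+\ln(8B)$.

\emph{Part 1: The model.}
A type is a pair $(y,u)\in\Z_m\times\{0,\dots,R-1\}$, initially uniform. We call $y$ the \emph{secret} and $(u\bmod m)\in\{0,\dots,m-1\}$ the \emph{digit}. The actions are $\circ$, \textsf{redraw}, the elements of $\Z_m$, and $\textsf{send}(j,J)$ for $0\le j\le B$ and $J\subseteq[r]$.

The secret never changes. The action \textsf{redraw} replaces $u$ by a fresh uniform value, and all other actions preserve it. Under $\textsf{send}(j,J)$, the coordinates of $w$ in $J$ equal $m^j(u\bmod m)$ if $j<B$, and equal $u$ if $j=B$. All other weights are $0$. We take $W=R-1$ and the linear follower kernel.

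\emph{Part 2: Weighing matrices.}
Differences of two vectors in $\{0,\dots,2R-1\}^g$ that have exactly $d$ nonzero entries take at most $\binom gd(4R)^d$ values. By \eqref{eq:LO}, a uniformly random $0/1$ matrix with $k$ rows maps a given such difference to $0$ with probability at most $\rho_d^{\,k}$. Apply Lemma~\ref{lem:count} with $N=4R$ and $\beta=1$. For large $g$, it shows that some $0/1$ matrix with $\lceil\kappa g/\ln g\rceil$ rows is injective on $\{0,\dots,2R-1\}^g$.

Use this matrix if $n/\ln^3n<g\le n$, and the identity matrix if $g\le n/\ln^3n$. Uniformly in $g\le n$, the number of rows is at most
\begin{equation}\label{eq:rows}
(1+o(1))\,\kappa g/\ln n+n/\ln^3n .
\end{equation}

\emph{Part 3: One phase.}
Only leaders $1,\dots,n$ take part. A leader without an instruction plays $\circ$. We maintain the following invariant.
\begin{quote}
There is a public set of \emph{roots}. For each $i\le n$, the difference between $y^i$ and the secret of a specified root is public. Given the public history, the roots' secrets are independent and uniform.
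\end{quote}
At the start every participant is a root.

Suppose there are $k$ roots. Divide them by a fixed rule into $g=\lceil k/(B+1)\rceil$ groups. All but at most one of the groups are \emph{full}, meaning that they have size $B+1$. Each group has one \emph{dealer} and $b\le B$ \emph{members}, numbered $0,\dots,b-1$. The phase has three steps.

First, all roots play \textsf{redraw}. In a given group, let $u^{\rm d}$ be the dealer's new value and $e_0,\dots,e_{b-1}$ the members' new digits. Set
\[
v=u^{\rm d}+\sum_{j<b}m^je_j\ \in\{0,\dots,2R-1\}.
\]

Second, the rows of the matrix for $g$ are processed, $r$ in each period. For a given group, let $J\subseteq[r]$ index the current rows that have a $1$ in its column. Member $j$ plays $\textsf{send}(j,J)$ and the dealer plays $\textsf{send}(B,J)$. These actions depend only on the public history. The aggregates $S_t$ list the product of the matrix with the vector of group values. By injectivity, this step reveals exactly the values $v$ of all groups.

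Call a group \emph{successful} if $m^B-1\le v\le R-1$. For each $v$ in this range and each choice of digits, exactly one value of $u^{\rm d}$ produces $v$. Hence a group succeeds with probability $(R-m^B+1)/R\ge1-1/B$, independently of the other groups and of the past. Moreover, given a successful value $v$, the digits are independent, uniform, and independent of all secrets. The dealer reads them from $v-u^{\rm d}$.

Third, $B$ periods are used for announcements. In the one numbered $j$, member $j$ of each successful group plays $y^{(j)}+e_j\in\Z_m$, where $y^{(j)}$ is her secret. Her dealer plays $y^{\rm d}+e_j$. This pair of actions carries the same information as
\[
\big(y^{(j)}-y^{\rm d},\ y^{\rm d}+e_j\big).
\]
The second components are jointly uniform and independent of the secrets. So the public learns the differences $y^{(j)}-y^{\rm d}$ and nothing else about the secrets. The members of successful groups now cease to be roots, which restores the invariant. Every action in the phase is a function of the current type and the public history.

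\emph{Part 4: Duration.}
Run $\ell=\lceil2\log_2n\rceil$ phases. If a phase turns $k$ roots into $k'$ roots, then, given the history at its start,
\[
\E[k'-1]\le(g-1)+\frac{k-g}{B}\le(k-1)\Big(\frac1{B+1}+\frac1B\Big)\le\frac{k-1}2 .
\]
Thus one root remains at the end with probability at least $1-1/n$.

Each successful full group removes $B$ roots, so there are at most $n/B$ such groups in the whole run. Full groups succeed independently with probability at least $1-1/B$, and $(1-1/B)/(B-2)>1/B$. By the law of large numbers, with probability $1-o(1)$ at most $n/(B-2)$ full groups are formed. There are at most $\ell$ other groups.

A phase lasts at most $B+2$ periods plus its number of rows divided by $r$. By \eqref{eq:rows}, with probability $1-o(1)$ the total duration is at most
\[
(1+o(1))\frac{\kappa}{r\ln n}\Big(\frac n{B-2}+\ell\Big)+\ell\Big(\frac n{\ln^3n}+B+2\Big)
=\Big(\frac\kappa{B-2}+o(1)\Big)\frac n{r\ln n}.
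\]
By \eqref{eq:B}, this is at most $T-1$ for large $n$.

The required event is that the phases end by period $T-1$ with a single root. It is determined by $c_T$. On this event the leaders idle until period $T$. Each participant then plays the root's secret, which she computes from her own secret and the public difference. By the invariant, this action is uniform given $c_T$. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Part (a) is immediate from Theorem~\ref{thm:upper}(b).

For (b), choose $m$ with $\ln m>\theta$ and $\epsilon$ with $(2+\epsilon)\theta<r\tau$. Put $n=\lceil\theta K/\ln m\rceil$ and $\alpha=n/K$. Theorem~\ref{thm:lower} applies for large $K$. Let $a^*\in\Z_m$ minimize $p$ over $\Z_m$, so that $p(a^*)\le(1-p(\circ))/m$. With probability at least $1/m-o(1)$, the $n$ leaders play $a^*$ and the others play $\circ$. In that case
\[
D(\bar\nu_T\|p)\ge\alpha\ln m+\alpha\ln\frac{\alpha}{1-p(\circ)}+(1-\alpha)\ln\frac{1-\alpha}{p(\circ)}\ge\alpha\ln m\ge\theta .
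\]

The first claim of (c) follows from (a), \eqref{eq:pinsker} and $D(\bar\nu_T\|\bar p_T)\le D(\nu_T\|p_T)$. For the second, fix $\theta$ with $r\tau/2<\theta<\ln2$, and suppose that $V\to1$ along a subsequence. Under optimal profiles, $\E M_T^2\to1$ and $\E|\E[M_T|c_T]|\to0$. Hence, for some $\eta_K\to0$, the events
\[
E_\pm=\{\pm M_T\ge1-\eta_K,\ D(\bar\nu_T\|\bar p_T)\le\theta\}
\]
satisfy $\p(E_+\cup E_-)\to1$.

For large $K$, some public history gives positive probability to both events. Otherwise there would be a sign $\psi(c_T)$ with $\E[\psi(c_T)M_T]\to1$ along a further subsequence, contradicting $\E|\E[M_T|c_T]|\to0$. Fix such a history and let $\cA_\pm=\{a:\pm\chi(a)>0\}$. On $E_\pm$ we have $\bar\nu_T(\cA_\pm)\ge1-\eta_K$. Data processing then gives
\[
\theta\ge(1-\eta_K)\ln\frac1{\bar p_T(\cA_\pm)}-o(1).
\]
So both of the disjoint sets $\cA_\pm$ have $\bar p_T$-probability above $1/2$, which is impossible.

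For (d), apply Theorem~\ref{thm:lower} with $m=2$, $n=K$ and $(2+\epsilon)\ln2<r\tau$. Let $\chi(a)=(-1)^a$ on $\Z_2$ and $\chi=0$ elsewhere. Then $\Var(M_T|c_T)=1$ with probability tending to $1$. \hfill$\blacksquare$

\section{Proof of inequality \eqref{eq:coin}}\label{app:coin}

Fix an integer $L\ge3$ with $(1-2/L)^2>1-\epsilon$. Put $\eta=1/(8L^2)$ and choose an integer $N$ with $N^\eta>4$. Leaders $i>n$ announce their types in every period before $T$ and play $0$ in period $T$. The mean field then reveals the sum of the types of leaders $1,\dots,n$. Each of these $n$ leaders privately draws a uniform \emph{label} $Y^i\in[N]$, and she plays $0$ whenever she has no instruction.

\emph{Part 1: Rounds.}
A round lasts $N$ periods. Let $x^i$ be the type of leader $i$ in the first period of round $k$. She draws a table $f_k^i:[N]\to\{0,1\}$ uniformly subject to $f_k^i(Y^i)=x^i$, and announces its $N$ entries in order. Since $x^i$ is a fresh fair bit, the tables are independent, uniform, and independent of $Y=(Y^1,\dots,Y^n)$.

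For $y\in[N]^n$ write $F_k(y)=\sum_{i\le n}f_k^i(y^i)$. The mean field after the first period of the round reveals $F_k(Y)$. The types of the other periods are not used by leaders $1,\dots,n$, so their sums say nothing about $Y$. After $k$ rounds, the public posterior of $Y$ is therefore uniform on the list
\[
\cL_k=\{y\in[N]^n:F_j(y)=F_j(Y)\text{ for all }j\le k\}.
\]
The rounds stop at the first $k=k^*$ with $|\cL_k|\le n^3$. For the analysis we let the tables continue beyond $k^*$. Put
\[
k_0=\Big\lceil(2-\eta)\frac{n\ln N}{\ln n}\Big\rceil,\qquad
k_1=\Big\lceil\frac{3n\ln(2N)}{\ln n}\Big\rceil .
\]

\emph{Part 2: The stopped list.}
We claim that the following hold with probability $1-o(1)$:
\begin{enumerate}
\item[(i)] $k_0<k^*\le k_1$;
\item[(ii)] any two distinct elements of $\cL_{k^*}$ agree in at most $\eta n$ coordinates;
\item[(iii)] $|\cL_{k^*}|>4L$.
\end{enumerate}

If $y$ and $y'$ differ in $d$ coordinates, then $F_j(y)-F_j(y')$ is a signed sum of $2d$ independent fair bits. By \eqref{eq:LO}, it vanishes with probability at most $\rho_d$. Lemma~\ref{lem:count} with $\beta=1$ shows that $\cL_{k_1}=\{Y\}$ with probability $1-o(1)$, and then $k^*\le k_1$.

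Each $F_j(Y)$ is binomial with parameters $n$ and $1/2$. By Hoeffding's inequality, with probability $1-o(1)$ the first $k_0$ of them lie within $\sqrt n\ln n$ of $n/2$. Given the tables, a vector of sums whose list has at most $n^3$ elements occurs with probability at most $n^3N^{-n}$. Therefore
\[
\p(k^*\le k_0)\le o(1)+n^3N^{-n}(2\sqrt n\ln n+1)^{k_0}=o(1)+N^{-(\eta/2-o(1))n}.
\]
This proves (i).

Call $y$ \emph{crowded} if some $y'\ne y$ within Hamming distance $(1-\eta)n$ has $F_j(y')=F_j(y)$ for all $j\le k_0$. The condition $N^\eta>4$ says that $(2-\eta)\ln N>2(\ln2+(1-\eta)\ln N)$. So Lemma~\ref{lem:count} with $\beta=1-\eta$ gives $\p(Y\text{ is crowded})\le e^{-cn/\ln n}$. When (i) holds, the set of crowded points is known at round $k^*$, and $Y$ is uniform on a list of at most $n^3$ points. Hence
\[
\p\big(\text{(i) holds and }\cL_{k^*}\text{ contains a crowded point}\big)\le n^3e^{-cn/\ln n}=o(1).
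\]
Under (i), all elements of $\cL_{k^*}$ share their first $k_0$ sums. This proves (ii).

A round splits a list of more than $n^3$ points into at most $n+1$ classes. The class of $Y$ has at most $4L$ points with conditional probability at most $4L(n+1)/n^3$. A union bound over the first $k_1\le n$ rounds proves (iii).

Conditions (i)--(iii) can be checked from the public history by round $k_1$. If one of them fails, leaders $1,\dots,n$ play $0$ from then on. We now assume that they hold.

\emph{Part 3: Trimming the list.}
Suppose the current list $\cL\subseteq\cL_{k^*}$ has more than $4L$ elements. For independent uniform $y,y'\in\cL$, property (ii) gives
\[
\frac1n\sum_{i\le n}\p(y^i=y'^{\,i})\le\frac1{|\cL|}+\eta\le\frac14 .
\]
So for some $i$, no label occurs in coordinate $i$ of more than half of the list. Add labels one at a time to a set $E\subseteq[N]$ until the fraction of $y\in\cL$ with $y^i\in E$ first reaches $1/4$. This fraction then lies in $[1/4,3/4]$. Both $i$ and $E$ are chosen by a fixed public rule.

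Leader $i$ spends one period announcing whether $Y^i\in E$. The posterior is uniform on the new list, whose size is between $1/4$ and $3/4$ of the old one. After $O(\ln n)$ such periods, $L<|\cL|\le4L$.

\emph{Part 4: The last period.}
Parts 1 and 3 take at most $Nk_1+O(\ln n)$ periods. With $\kappa=4N\ln(2N)$ and $n$ large, this is at most $T-1$. Waiting until period $T$ reveals nothing more about $Y$.

By a fixed rule, choose $\psi:\cL\to\{0,1\}$ whose two classes differ in size by at most one. Given $c_T$, the sign $(-1)^{\psi(Y)}$ has standard deviation at least $\sqrt{1-L^{-2}}\ge1-1/L$. In period $T$, leader $i\le n$ finds the first $y\in\cL$ with $y^i=Y^i$ and plays $\psi(y)$. By (ii), at most $4L\eta n=n/(2L)$ leaders find some $y\ne Y$. Thus
\[
\Big|M_T-\frac{K-n}K-\frac nK(-1)^{\psi(Y)}\Big|\le\frac n{KL}.
\]
The conditional standard deviation of $M_T$ is therefore at least $(1-2/L)\,n/K$. This holds on a public event of probability $1-o(1)$, uniformly in $K$ and $T$. By the choice of $L$, inequality \eqref{eq:coin} follows for large $n$. \hfill$\blacksquare$

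\end{document}
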